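# The Cost of Unknown Concentrations in Compressive Spectroscopy

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The best optical filters for estimating the emission rates of $n$ chemical species depend on those rates. Buzzard and Lucier design for equal rates and leave open the optimization over unknown rates. We determine how much can be gained, in the worst case over spectra, when the filters are fixed in advance, there is no read noise, and the rates are known only to be within a factor $R$ of one another. The loss of a design is its mean squared error divided by that of the best design for the true rates. The equal-rates design has loss at most $R$. With a fixed linear unbiased estimator, the best guarantee is exactly $(1+(n-1)R)/n$. When error is measured by the Cramér–Rao bound, the best guarantee has order $(\log R)^{n-1}$ for fixed $n$. For the geometric mean of the loss over log-uniform mixtures, it is asymptotic to $(\log R)^{n-1}/\Gamma(1/n)^n$. The same constant governs the worst mixture if and only if $n=2$.

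**Keywords:** Raman spectroscopy, compressive detection, experiment design, maximin efficiency, lower bounds

## 1. INTRODUCTION

A compressive spectrometer sends light through a sequence of programmable filters onto one photon counter. In chemical imaging, one set of filters serves many pixels whose compositions may differ by orders of magnitude. Since the variance of a photon count equals its mean, filters that suit one pixel may be poor at another.

Buzzard and Lucier [1] showed how to optimize the filters for a given vector $\Lambda$ of emission rates. When $\Lambda$ is unknown they design for $\Lambda=\mathbf 1$, and they defer optimization over $\Lambda$ to later work. Their choice is optimal for the largest *absolute* error on a cube $[1,R]^n$, because that error occurs at $R\mathbf 1$. We study the *loss*: the factor by which the exposure must grow to match a design made for the true rates. The estimate in [1, §5] bounds it by $R$.

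We allow any number of filters and take the worst case over all sets of $n\ge2$ spectra. We prove the following.

1. With a fixed linear unbiased estimator, the best guarantee on the loss is exactly $(1+(n-1)R)/n$ (Theorem 4.2).

2. Suppose the filters stay fixed but error is measured by the Cramér–Rao bound. For fixed $n$ and $R\to\infty$, the best guarantee has order $(\log R)^{n-1}$. For the geometric mean of the loss over log-uniform mixtures it is
$$(1+o(1))\,\frac{(\log R)^{n-1}}{\Gamma(1/n)^n}$$
(Theorems 5.1 and 5.3). In contrast, if $R\to\infty$ and $n/\log R\to\infty$, the guarantee $R$ for the worst mixture is asymptotically optimal (Theorem 4.3).

3. In the setting of item 2 with $n=2$, the best guarantee for the worst mixture is $\pi^{-1}\log R+O(1)$. For each $n\ge3$, the worst mixture costs asymptotically more than the geometric mean, by a factor bounded away from 1 (Theorems 6.1 and 6.2).

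For example, with two species and $R=10^4$, the best guarantee is $5000.5$ in the first setting and less than $5.2$ in the second.

The instrument is described by Wilcox et al. [2]. The closest spectroscopic work is by Réfrégier et al. [3]. They analyze the Cramér–Rao bound for $n$ filters designed with mismatched proportions, and compare two ways to choose those proportions. Mota et al. [4] recently characterized optimal photon-counting codes at a known parameter value.

In statistics, our worst-case criterion is standardized maximin efficiency [5]. Braess and Dette [6] study its determinant version under hypotheses on how efficiency decays when a parameter is misspecified. We borrow two of their ideas: mixing locally optimal designs, and finding a parameter far from all support points. Here no decay hypothesis is needed, and we find extremal models and sharp constants.

The gains in items 2 and 3 are attained as photon counts grow. We do not claim them for exposures of a few photons. The corresponding lower bounds hold for all unbiased estimators at every exposure.

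## 2. PROBLEM FORMULATION

The spectra are the columns of a nonnegative $N\times n$ matrix $P$ of rank $n$ with column sums 1. A *design* $\xi$ consists of finitely many filters $\mathbf f_i\in[0,1]^N$ and times $\tau_i>0$ with $\sum\tau_i=1$. Filter $i$ has *response* $\mathbf a_i=P^T\mathbf f_i$. The counts $x_i$ are independent Poisson variables with means $\tau_i\,\mathbf a_i\cdot\Lambda$. Put
$$M(\xi,\Lambda)=\sum_i\tau_i\frac{\mathbf a_i\mathbf a_i^T}{\mathbf a_i\cdot\Lambda},\qquad \Phi(\xi,\Lambda)=\operatorname{tr}M(\xi,\Lambda)^{-1}.$$
Zero responses contribute nothing, and $\Phi=\infty$ if $M$ is singular. This is the Cramér–Rao bound on the mean squared error of an unbiased estimate of $\Lambda$.

Let $A$ have rows $\mathbf a_i^T$. A *linear scheme* is a design together with a matrix $B$ satisfying $BA=I$. It estimates $\Lambda$ by $B(x_i/\tau_i)_i$. By [1, Theorem 3.1], its mean squared error is $\mathbf w\cdot\Lambda$, where
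$$\mathbf w=\sum_i\tau_i^{-1}\|B\mathbf e_i\|^2\mathbf a_i .$$
Optimizing the times for a given $\Lambda$ gives the error [1, (4)]
$$\Big(\sum_i\|B\mathbf e_i\|\sqrt{\mathbf a_i\cdot\Lambda}\Big)^2. \tag{1}$$
Optimizing $B$ for a given design gives $\Phi(\xi,\Lambda)$, by the Gauss–Markov theorem [1, Theorem 3.3].

This last optimization needs no advance knowledge of $\Lambda$. Use a fraction $\beta$ of each exposure for a preliminary estimate, project it onto $[1,R]^n$, and apply the corresponding $B$ to the remaining counts. The result is unbiased. For $\Lambda\in[1,R]^n$, continuity shows that its error times the total exposure tends to $\Phi/(1-\beta)$ as the exposure grows.

Let $W$ be the set of vectors $\mathbf w$ of linear schemes, and define
$$\Phi^*(\Lambda)=\inf_\xi\Phi(\xi,\Lambda)=\inf_{\mathbf w\in W}\mathbf w\cdot\Lambda,\qquad \operatorname{eff}(\xi,\Lambda)=\frac{\Phi^*(\Lambda)}{\Phi(\xi,\Lambda)}.$$
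For positive $\Lambda$, the function $\Phi^*$ is positive, finite, nondecreasing and homogeneous of degree one. Efficiency therefore depends only on ratios of rates.

Accordingly, write $\Lambda=e^\lambda$ coordinatewise, with $\lambda\in V=\{\sum\lambda_j=0\}$. Give $V$ the norm $|\lambda|=\max\lambda_j-\min\lambda_j$ and the measure $\prod_{j<n}d(\lambda_j-\lambda_n)$. Both are invariant under permutations. Throughout, $L=\log R>0$. Up to scale, $[1,R]^n$ corresponds to the ball $\Omega_L=\{|\lambda|\le L\}$. Splitting by the smallest coordinate shows that $\operatorname{vol}\Omega_L=nL^{n-1}$.

**Problem 1:** With suprema over all $N$ and $P$, determine
$$\rho_n^{\rm lin}(R)=\sup_P\inf_{\mathbf w\in W}\max_{\Lambda\in[1,R]^n}\frac{\mathbf w\cdot\Lambda}{\Phi^*(\Lambda)},\qquad
\rho_n(R)=\sup_P\inf_\xi\max_{\Lambda\in[1,R]^n}\frac1{\operatorname{eff}(\xi,\Lambda)},$$
$$\bar\rho_n(R)=\sup_P\inf_\xi\exp\Big(-\frac1{\operatorname{vol}\Omega_L}\int_{\Omega_L}\log\operatorname{eff}(\xi,e^\lambda)\,d\lambda\Big).$$

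We have $\bar\rho_n\le\rho_n\le\rho_n^{\rm lin}\le R$. The last inequality comes from designing for $\mathbf 1$, since $\mathbf w\cdot\Lambda\le R\,\mathbf w\cdot\mathbf 1$ and $\Phi^*(\Lambda)\ge\Phi^*(\mathbf 1)$.

## 3. REFORMULATION

Our upper bounds use mixtures of linear schemes.

**Lemma 3.1.** The set $W$ is convex. Moreover, given finitely many $\mathbf w_k\in W$ and a probability vector $\nu$, there is a design $\xi$ such that
$$\operatorname{eff}(\xi,\Lambda)\ge\sum_k\nu_k\frac{\Phi^*(\Lambda)}{\mathbf w_k\cdot\Lambda}\qquad\text{for all }\Lambda>0.$$

*Proof.* Run scheme $k$ for time $\nu_k$. This gives independent unbiased estimates with errors $\mathbf w_k\cdot\Lambda/\nu_k$. Averaging them with weights $\nu_k$ gives a scheme with vector $\sum\nu_k\mathbf w_k$. Averaging with weights inversely proportional to their errors gives error $(\sum\nu_k/(\mathbf w_k\cdot\Lambda))^{-1}$, which is at least $\Phi(\xi,\Lambda)$. $\square$

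Monotonicity and homogeneity show that $\phi(\lambda)=\log\Phi^*(e^\lambda)$ satisfies
$$\min_j u_j\le\phi(\lambda+u)-\phi(\lambda)\le\max_j u_j. \tag{2}$$
In particular, $\Phi^*$ is continuous. On a compact set of positive $\Lambda$, finitely many $\mathbf w\in W$ therefore suffice to approach it within any factor $e^\eta>1$.

Our lower bounds use spectra for which separating species 1 and 2 accounts for nearly all the error. A tilde will denote interchange of the first two coordinates. For $\mathbf a\ge0$, put
$$I(\mathbf a,\Lambda)=\frac{(a_1-a_2)^2}{\mathbf a\cdot\Lambda},\qquad I(\mathbf 0,\Lambda)=0.$$

**Lemma 3.2.** Let $\mathbf h=\mathbf e_1-\mathbf e_2$. Take finitely many nonnegative vectors $\mathbf q_k$ with $\mathbf q_k\cdot\mathbf h\ge0$, strictly for some $k$. Set
$$\mathcal Z=\Big\{\sum f_k\mathbf q_k:0\le f_k\le1\Big\},\qquad I^*(\Lambda)=\max_{\mathbf a\in\mathcal Z\cup\tilde{\mathcal Z}}I(\mathbf a,\Lambda).$$
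For each $R$ and $\eta>0$ there are spectra $P$ and a constant $c>0$ such that, on $[1,R]^n$,
$$c/I^*\le\Phi^*\le(1+\eta)c/I^*. \tag{3}$$
Furthermore, for every design there are $\mathbf b_i\in\mathcal Z\cup\tilde{\mathcal Z}$, one per filter and independent of $\Lambda$, such that on $[1,R]^n$
$$\operatorname{eff}(\xi,\Lambda)\le(1+\eta)\sum_i\tau_i\frac{I(\mathbf b_i,\Lambda)}{I^*(\Lambda)}. \tag{4}$$

*Proof.* Let $\mathbf s=\sum(\mathbf q_k+\tilde{\mathbf q}_k)$. For small $\epsilon$, give $P$ the faint rows $\epsilon\mathbf q_k$ and $\epsilon\tilde{\mathbf q}_k$, and the $n-1$ bright rows
$$(1-\epsilon s_1)(\mathbf e_1+\mathbf e_2),\qquad (1-\epsilon s_j)\mathbf e_j\quad(j\ge3).$$
The columns sum to 1. The bright rows span $\mathbf h^\perp$, so $P$ has rank $n$.

Each response is $\mathbf a_i=\epsilon(\mathbf b+\mathbf b')+\mathbf v$, where $\mathbf b\in\mathcal Z$, $\mathbf b'\in\tilde{\mathcal Z}$, $\mathbf v\ge0$ and $\mathbf v\cdot\mathbf h=0$. We have $\mathbf b\cdot\mathbf h\ge0\ge\mathbf b'\cdot\mathbf h$. Let $\mathbf b_i$ be whichever of $\mathbf b,\mathbf b'$ gives the larger absolute value. Then $I(\mathbf a_i,\Lambda)\le\epsilon I(\mathbf b_i,\Lambda)$. With $c=2/\epsilon$,
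$$\Phi(\xi,\Lambda)\ge\frac{\|\mathbf h\|^2}{\mathbf h^TM\mathbf h}\ge\frac{c}{\sum\tau_iI(\mathbf b_i,\Lambda)}. \tag{5}$$

Conversely, let $\mathbf a$ attain $I^*(\Lambda)$. Use the filter with response $\epsilon\mathbf a$ and one filter for each bright row. The column of $A^{-1}$ for the first filter is $\mathbf h/(\epsilon\,\mathbf a\cdot\mathbf h)$. The others are $\mathbf v_j-\mathbf h(\mathbf a\cdot\mathbf v_j)/(\mathbf a\cdot\mathbf h)$, where the $\mathbf v_j\in\mathbf h^\perp$ are dual to the bright rows. These are bounded uniformly in $\Lambda$ and small $\epsilon$, because
$$\frac{\|\mathbf a\|_1}{|\mathbf a\cdot\mathbf h|}\le\frac{|\mathbf a\cdot\mathbf h|}{I^*(\Lambda)}\le\frac{s_1}{I^*(R\mathbf 1)}.$$
Thus (1) gives $\sqrt{\Phi^*}\le\sqrt{c/I^*}+O(1)$ uniformly as $\epsilon\to0$. Together with (5), this proves (3) and (4). $\square$

## 4. WHEN THE EQUAL-RATES GUARANTEE IS NEARLY OPTIMAL

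A lower bound must account for filters that pool many bins. Pooling gains almost nothing when the bins have very different intensities.

**Lemma 4.1.** Let $\mathbf v_1,\dots,\mathbf v_J$ be probability vectors supported on coordinates $3,\dots,n$. Let $\mathbf q_k=t^k\mathbf e_1+t^{2k}\mathbf v_k$, with $t>1$. We may also include $\mathbf q_0=\mathbf v_0=\mathbf e_1$. Then $I(\mathbf q_k,\Lambda)\to1/(\mathbf v_k\cdot\Lambda)$ as $t\to\infty$. For each $\mathbf a\in\mathcal Z$ there is an index $i$ such that
$$\sqrt{I(\mathbf a,\Lambda)}\le(\mathbf v_i\cdot\Lambda)^{-1/2}+J/\sqrt t\qquad\text{for all }\Lambda\ge\mathbf 1.$$

*Proof.* The limit is immediate. Let $\mathbf a=\sum f_k\mathbf q_k\neq\mathbf 0$ and $D^2=\sum f_kt^{2k}$. Then
$$a_1-a_2=\sum f_kt^k,\qquad \mathbf a\cdot\Lambda\ge\sum f_kt^{2k}\,\mathbf v_k\cdot\Lambda\ge D^2.$$
Also $f_kt^k/D\le\min(t^k/D,\,D/t^k)$. This is at most $t^{-1/2}$ for every index except possibly the index $i$ nearest to $\log_tD$. That index contributes at most $\sqrt{f_i/(\mathbf v_i\cdot\Lambda)}$ to $\sqrt I$. $\square$

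**Theorem 4.2.** For all $n\ge2$ and $R>1$,
$$\rho_n^{\rm lin}(R)=\frac{1+(n-1)R}{n}.$$

*Proof.* Denote the right side by $Q$. For the lower bound, use Lemma 4.1 with the vectors $\mathbf e_1,\mathbf e_3,\dots,\mathbf e_n$. Let $\Lambda^j$ have entry 1 in position $j$ and $R$ elsewhere. As $t\to\infty$, we have $I^*(\mathbf 1)\le1+o(1)$ and $I^*(\Lambda^j)\ge1-o(1)$, using $\tilde{\mathbf q}_0$ when $j=2$. By (3), we can therefore arrange that $\Phi^*(\Lambda^j)\le(1+o(1))\Phi^*(\mathbf 1)$ for every $j$. But each $\mathbf w\in W$ satisfies
$$\frac1n\sum_j\mathbf w\cdot\Lambda^j=Q\,\mathbf w\cdot\mathbf 1\ge Q\,\Phi^*(\mathbf 1).$$

For the upper bound, fix $P$. Let $\mathcal K$ be the convex hull of the compact set $\{\Lambda/\Phi^*(\Lambda):\Lambda\in[1,R]^n\}$. Since $W$ is convex, the minimax theorem gives
$$\inf_{\mathbf w\in W}\max_{\mathbf x\in\mathcal K}\mathbf w\cdot\mathbf x=\max_{\mathbf x\in\mathcal K}\Phi^*(\mathbf x).$$
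Write $\mathbf x\in\mathcal K$ as a finite sum $\sum\mathbf x^k$, where $\sum\Phi^*(\mathbf x^k)=1$ and the entries of each $\mathbf x^k$ are within a factor $R$ of one another. Monotonicity gives $\Phi^*(\mathbf x^k)\ge\Phi^*(\mathbf x)\min_jx^k_j/x_j$.

Assign each $k$ to an index $j$ attaining this minimum. Let $z_j$ be the sum of $x^k_j$ over the $k$ assigned to $j$, and let $z=\sum z_j$. Then $x_j\le z_j+R(z-z_j)$, so
$$1\ge\Phi^*(\mathbf x)\sum_j\frac{z_j}{z_j+R(z-z_j)}\ge\frac{\Phi^*(\mathbf x)}{Q}.$$
The last step uses convexity of $s\mapsto s/(s+R(1-s))$ on $[0,1]$. $\square$

With many species, even nonlinear estimation gains little.

**Theorem 4.3.** If $b\ge2$ and $k\ge1$ are integers with $n\ge bk+2$, then
$$\frac1{\rho_n(R)}\le b^{-k}+\frac b{b-1}\Big(1+\frac6k\Big)\frac1R.$$
Hence $\rho_n(R)/R\to1$ whenever $R\to\infty$ and $n/\log R\to\infty$.

*Proof.* Form $k$ disjoint blocks of $b$ species from $\{3,\dots,n\}$. For each choice $\sigma$ of one species per block, let $\mathbf v_\sigma$ be uniform on the chosen species. Let $\Lambda^\sigma$ equal 1 on them and $R$ elsewhere. Apply Lemma 4.1 without $\mathbf q_0$. Then $I^*(\Lambda^\sigma)\ge1-o(1)$ as $t\to\infty$, and the tilde leaves $\Lambda^\sigma$ unchanged.

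Fix $\sigma'$ and choose $\sigma$ uniformly. The number $D$ of blocks in which they differ is binomial with parameters $k$ and $p=1-1/b$. The product $\mathbf v_{\sigma'}\cdot\Lambda^\sigma$ equals 1 if $D=0$ and is at least $RD/k$ otherwise. By (4), the average efficiency of every design is at most
$$b^{-k}+(k/R)\,E[D^{-1};D\ge1]+o(1)$$
as $t\to\infty$ and $\eta\to0$. For $D\ge1$,
$$\frac1D\le\frac1{D+1}+\frac3{(D+1)(D+2)}.$$
The right side has expectation at most $1/(kp)+3/(kp)^2$. Since $p\ge1/2$, this proves the inequality. For the limit, take $k=\lfloor(n-2)/b\rfloor$ with $b$ fixed, and then let $b\to\infty$. $\square$

## 5. THE LOGARITHMIC LAW

The sharp constant comes from the ratio of the geometric mean to the arithmetic mean,
$$K(u)=\frac{n}{\sum_je^{u_j}},\qquad u\in V.$$
We have $K\le1$, with equality only at $0$. Also $K(u)\le ne^{-\max u_j}\le ne^{-|u|/n}$.

If complex numbers $\alpha_j$ have positive real parts and sum to 1, Dirichlet's integral gives
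$$\int_V\frac{e^{\alpha\cdot u}}{\sum_je^{u_j}}\,du=\prod_j\Gamma(\alpha_j). \tag{6}$$
Put
$$Z=\int_VK=n\,\Gamma(1/n)^n,\qquad \mathcal L=\frac{\operatorname{vol}\Omega_L}{Z}=\frac{(\log R)^{n-1}}{\Gamma(1/n)^n}.$$

**Theorem 5.1.** For all $n\ge2$ and $R>1$,
$$\rho_n(R)\le e^{n-1}\Big(1+\frac L{n-1}\Big)^{n-1}.$$
For fixed $n$ and $R\to\infty$, $\ \bar\rho_n(R)\le(1+O_n(L^{-1}\log L))\,\mathcal L$.

*Proof.* Fix $P$ and $r,\eta>0$. Choose a measurable map $\mathbf w:\Omega_{L+r}\to W$ with finitely many values such that $\mathbf w(\lambda)\cdot e^\lambda\le e^{\phi(\lambda)+\eta}$. Let $\mathbf p(\lambda)$ be the probability vector proportional to $(w_j(\lambda)e^{\lambda_j})_j$. Mix these schemes uniformly over $\Omega_{L+r}$. By Lemma 3.1, for $\lambda\in\Omega_L$,
$$\operatorname{eff}(\xi,e^\lambda)\ge\frac{e^{-\eta}}{\operatorname{vol}\Omega_{L+r}}\int_{\Omega_r}\frac{e^{\phi(\lambda)-\phi(\lambda-u)}}{\mathbf p(\lambda-u)\cdot e^u}\,du. \tag{7}$$
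By (2), the integrand is at least $e^{-r}$. Taking $r=n-1$ and $\eta\to0$ proves the first claim.

For the second, take $r=2n\log L$. Then $Z_r=\int_{\Omega_r}K$ equals $Z-O_n(1/L)$. Let $u$ have density $K/Z_r$ on $\Omega_r$, and let $\lambda$ be independent and uniform on $\Omega_L$. Jensen's inequality in (7) gives
$$E\log\operatorname{eff}\ge-\eta+\log\frac{Z_r}{\operatorname{vol}\Omega_{L+r}}+E[\phi(\lambda)-\phi(\lambda-u)]-E\log\big(K(u)\,\mathbf p(\lambda-u)\cdot e^u\big). \tag{8}$$
We bound the last two terms uniformly in $P$. The decay of $K$ gives $E|u|^2=O_n(1)$. Permutation symmetry gives $Eu=0$ and $E[K(u)e^{u_j}]=1$.

Both $\Omega_L$ and $\Omega_L-u$ contain $\Omega_{L-|u|}$. Hence, for bounded $g$,
$$|E_\lambda g(\lambda-u)-E_\lambda g(\lambda)|\le2n\|g\|_\infty|u|/L. \tag{9}$$
By (2), $\phi$ is Lipschitz, so it has a bounded gradient almost everywhere. Applying (9) to this gradient gives
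$$E_\lambda[\phi(\lambda)-\phi(\lambda-u)]=\int_0^1E_\lambda\nabla\phi(\lambda-su)\cdot u\,ds=(E_\lambda\nabla\phi)\cdot u+O_n(|u|^2/L).$$
The expectation of this over $u$ is $O_n(1/L)$.

In the last term of (8), the logarithm has absolute value at most $|u|$. By (9), replacing $\mathbf p(\lambda-u)$ with $\mathbf p(\lambda)$ changes its expectation by $O_n(1/L)$. For a fixed probability vector $\mathbf p$,
$$E_u\log(K(u)\,\mathbf p\cdot e^u)\le\log E_u[K(u)\,\mathbf p\cdot e^u]=0.$$
Therefore $\bar\rho_n(R)\le e^{O_n(1/L)}\operatorname{vol}\Omega_{L+r}/Z_r$, as required. $\square$

We now build spectra that match this bound. Start with a continuum of bins $x=(x_2,\dots,x_n)\in(0,\infty)^{n-1}$, and put
$$\mathbf q(x)=(1,x_2^n,\dots,x_n^n),\qquad \psi(x)=1+\delta\operatorname{Re}\,(x_2\cdots x_n)^{i\omega},$$
where $0\le\delta\le1/2$ and $\omega$ is real. In this section we need only $\delta=0$; the perturbation is used in Section 6. A measurable filter $0\le f\le1$ of bounded support has response $\mathbf a=\int f\mathbf q\psi\,dx$. Define
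$$G(\lambda)=\sup_f\frac{a_1^2}{\mathbf a\cdot e^\lambda}.$$

To compute $G$, write $\Lambda=e^\lambda$ and use
$$\frac{a_1^2}{\mathbf a\cdot\Lambda}=\max_{t\ge0}\Big(\frac{2ta_1}{\Lambda_1}-\frac{t^2\,\mathbf a\cdot\Lambda}{\Lambda_1^2}\Big).$$
For fixed $t\in(0,2)$, the best filter is the indicator of
$$\Big\{x:\sum_{j\ge2}\Lambda_jx_j^n\le(2/t-1)\Lambda_1\Big\}. \tag{10}$$
Substitute $x_j=(\Lambda_1/\Lambda_j)^{1/n}z_j$. Since $\prod\Lambda_j=1$, these scale factors have product $\Lambda_1$. Thus
$$G(\lambda)=\max_{0\le t\le2}\Big[H_0(t)+\delta\operatorname{Re}\big(e^{i\omega\lambda_1}H_\omega(t)\big)\Big], \tag{11}$$
where, with $\alpha=(1+i\omega)/n$ and $\sigma=(n-1)\alpha$,
$$H_\omega(t)=\int\Big(2t-t^2-t^2\sum_{j\ge2}z_j^n\Big)_+(z_2\cdots z_n)^{i\omega}\,dz
=\frac{\Gamma(\alpha)^{n-1}}{n^{n-1}\Gamma(2+\sigma)}\,t^{1-\sigma}(2-t)^{1+\sigma}. \tag{12}$$
The evaluation is Dirichlet's integral over a simplex in the variables $z_j^n$.

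The function $H_0$ has a unique, nondegenerate maximum $G_0$, at $t=1/n$. Since $|H_\omega|\le H_0$ and $H_0(0)=0$, all maximizers in (11) lie in $[t_0,2]$ for some $t_0\in(0,1/n]$ depending only on $n$. Put $C_n=2/t_0-1$, and keep only the bins in
$$X=(0,1]\times(0,(C_nR)^{1/n}]^{n-2}.$$
From now on, $\mathcal Z$ is the set of responses of filters supported on $X$, and $I^*$ is defined from it as before.

**Lemma 5.2.** For every $\eta>0$ there are spectra with finitely many bins for which (4) holds with this $\mathcal Z$. In addition:

(a) For each nonzero $\mathbf a\in\mathcal Z$, let $\lambda'\in V$ make $a_je^{\lambda'_j}$ independent of $j$. Then $\lambda'_2\ge\lambda'_1$, and for all $\lambda\in V$,
$$I(\mathbf a,e^\lambda)\le\frac{a_1^2}{\mathbf a\cdot e^\lambda}\le G(\lambda')K(\lambda-\lambda').$$

(b) If $\lambda\in\Omega_L$ and $d=\lambda_2-\lambda_1\ge\log C_n$, then $I^*(e^\lambda)\ge(1-C_ne^{-d})^2G(\lambda)$.

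*Proof.* Partition $X$ into small cells, and apply Lemma 3.2 to the integrals of $\mathbf q\psi$ over the cells. The resulting response set is contained in $\mathcal Z$. It converges to $\mathcal Z$ in Hausdorff distance as the mesh tends to zero: replace $f$ by its $\psi$-weighted cell averages and use uniform continuity of $\mathbf q$. Hence the corresponding maxima converge to $I^*$ uniformly on $[1,R]^n$. This proves the first claim.

On $X$ we have $x_2\le1$, so $0<a_2\le a_1$. This and the identity $\mathbf a\cdot e^\lambda=(\mathbf a\cdot e^{\lambda'})/K(\lambda-\lambda')$ give (a).

For (b), the optimal filter (10) lies in $X$, and $x_2^n\le C_ne^{-d}$ on it. Its response therefore has $a_2\le C_ne^{-d}a_1$. $\square$

**Theorem 5.3.** For all $n\ge2$ and $R>1$, we have $\bar\rho_n(R)\ge\mathcal L/4$. For fixed $n$ and $R\to\infty$, we have $\bar\rho_n(R)\ge(1-O_n(1/L))\mathcal L$. Consequently,
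$$\bar\rho_n(R)\sim\frac{(\log R)^{n-1}}{\Gamma(1/n)^n},\qquad \rho_n(R)=\Theta_n\big((\log R)^{n-1}\big).$$

*Proof.* Take $\delta=0$, so that $G\equiv G_0$ and $2/t-1=2n-1$ in (10). We bound $\theta(\lambda)=G_0/I^*(e^\lambda)$. By symmetry, assume $d=\lambda_2-\lambda_1\ge0$.

If $e^d\ge2n-1$, the optimal filter lies in $X$. For this filter, Lemma 5.2(a) forces $K(\lambda-\lambda')=1$. Thus $\lambda'=\lambda$ and $a_2/a_1=e^{-d}$. It follows that
$$\theta\le(1-e^{-d})^{-2}\le9/4.$$

Otherwise, raise $\Lambda_2$ to $(2n-1)\Lambda_1$. This cannot increase $I^*$, and it multiplies the geometric mean of $\Lambda$ by at most $(2n-1)^{1/n}\le\sqrt3$. The optimal filter at the new rates lies in $X$. The previous argument and homogeneity give $\theta\le9\sqrt3/4<4$.

Under the uniform distribution on $\Omega_L$, the variable $d$ has density $O_n(1/L)$. These bounds therefore give $E\log\theta\le O_n(1/L)$.

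By (4) and Lemma 5.2(a), every design has points $\lambda^i\in V$ such that
$$\operatorname{eff}(\xi,e^\lambda)\le(1+\eta)\,\theta(\lambda)\sum_i\tau_iK(\lambda-\lambda^i). \tag{13}$$
The sum has mean at most $Z/\operatorname{vol}\Omega_L=1/\mathcal L$. Take logarithms, apply Jensen's inequality, and let $\eta\to0$. The final assertions follow using Theorem 5.1. $\square$

The same spectra show that a polylogarithmic loss requires many filters.

**Corollary 5.4.** For all $n\ge2$ and $R>1$ there are spectra for which every design with $m$ filters has loss at least
$$\frac1{4n}\,R^{1/(e\,m^{1/(n-1)})}$$
at some point of $[1,R]^n$.

*Proof.* Choose $\eta$ so that $(1+\eta)\theta\le4$ in (13). The simplex $\{u\in V:\max u_j<s\}$ has volume $n(ns)^{n-1}/(n-1)!<n(es)^{n-1}$. For $s=L/(e\,m^{1/(n-1)})$, its translates by the $m$ points $\lambda^i$ cannot cover $\Omega_L$. At an uncovered point, (13) is at most $4ne^{-s}$. $\square$

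## 6. THE WORST-CASE CONSTANT

For two species, one design can protect every mixture at asymptotically the same cost as the geometric mean.

**Theorem 6.1.** For all $R>1$,
$$\rho_2(R)\le\frac{\log(2R)}{\pi}+2.$$
Hence $\rho_2(R)=\pi^{-1}\log R+O(1)$.

*Proof.* Choose a finite $W_0\subset W$ such that $\Psi(\Lambda)=\min_{W_0}\mathbf w\cdot\Lambda\le e^\eta\Phi^*(\Lambda)$ on $[1,R]^2$. By Lemma 3.1 and the minimax theorem, and on letting $\eta\to0$, it suffices to prove the following. For any finitely many $\Lambda^k\in[1,R]^2$ with probabilities $p_k$,
$$\max_{\mathbf w\in W_0}\sum_kp_k\frac{\Psi(\Lambda^k)}{\mathbf w\cdot\Lambda^k}\ge\Big(\frac{\ell}{2\pi}+2\Big)^{-1},\qquad \ell=2\log(2R). \tag{14}$$
Let $\mathbf w_k$ attain $\Psi(\Lambda^k)$, and put $E_{kl}=(\mathbf w_k\cdot\Lambda^k)/(\mathbf w_l\cdot\Lambda^k)$. The left side of (14) is at least
$$\sum_{k,l}p_kp_lE_{kl}\ge\sum_{k,l}p_kp_l\sqrt{E_{kl}E_{lk}}. \tag{15}$$

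Let $S=\begin{pmatrix}2R&1\\1&2R\end{pmatrix}$. Both $S\mathbf w_l$ and $S^{-1}\Lambda^k$ have positive entries with ratio in $[1/(2R),2R]$. Taking their inner product, we can write
$$\mathbf w_l\cdot\Lambda^k=c_kc'_l\cosh\frac{\alpha_k-\beta_l}2,\qquad |\alpha_k|,|\beta_l|\le\ell/2,$$
with $c_k,c'_l>0$. Put $s_k=(\alpha_k+\beta_k)/2$ and $d_k=(\alpha_k-\beta_k)/2$. Then
$$\frac1{E_{kl}E_{lk}}=\frac{\cosh(d_k+d_l)+\cosh(s_k-s_l)}{\cosh(d_k+d_l)+\cosh(d_k-d_l)}\le\frac{1+\cosh(s_k-s_l)}2=\cosh^2\frac{s_k-s_l}2.$$

Let $\chi(s)=\operatorname{sech}(s/2)$ and $\langle\mu,\nu\rangle=\iint\chi(s-s')\,d\mu(s)\,d\nu(s')$. The right side of (15) is thus at least $\langle p,p\rangle$, where $p$ puts mass $p_k$ at $s_k\in[-\ell/2,\ell/2]$. This form is positive semidefinite, since $\chi$ has Fourier transform $2\pi\operatorname{sech}(\pi\omega)$.

Let $\nu$ be $ds/(2\pi)$ on that interval, plus mass $1/2$ at each endpoint. We have $\int\chi=2\pi$, and for $s\ge0$,
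$$\int_s^\infty\chi=2\arcsin\chi(s)\le\pi\chi(s).$$
So $\chi*\nu\ge1$ on the interval, and $\langle p,\nu\rangle\ge1$. Expanding into continuous, mixed and atomic terms gives $\langle\nu,\nu\rangle\le\ell/(2\pi)+1+1$. The Cauchy–Schwarz inequality proves (14).

The matching lower bound is Theorem 5.3, since $\Gamma(1/2)^2=\pi$. $\square$

For three or more species, the Fourier transform of $K$ takes negative values. A small periodic ripple in the spectra then makes the worst mixture harder to protect.

**Theorem 6.2.** For every $n\ge3$,
$$\liminf_{R\to\infty}\frac{\rho_n(R)}{(\log R)^{n-1}}>\frac1{\Gamma(1/n)^n}.$$

*Proof.* Use the construction of Section 5 with $\delta>0$. Put
$$c=H_\omega(1/n)/G_0,\qquad g(\lambda)=\operatorname{Re}(ce^{i\omega\lambda_1}),$$
so that $|g|\le1$. The integral in (12) shows that $H_\omega$ is Lipschitz on $[t_0,2]$, uniformly in $\omega$. Also, $G_0-H_0(t)$ is at least a positive multiple of $(t-1/n)^2$. Hence (11) gives
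$$1+\delta g\le G/G_0\le1+\delta g+C\delta^2, \tag{16}$$
where $C$ depends only on $n$.

By (6),
$$\kappa:=\frac1Z\int_VK(u)e^{i\omega u_1}du=\frac{\Gamma\big(\frac{1+i(n-1)\omega}n\big)\,\Gamma\big(\frac{1-i\omega}n\big)^{n-1}}{\Gamma(1/n)^n}.$$
For fixed $x>0$ and $|y|\to\infty$, Stirling's formula says that $\Gamma(x+iy)$ has modulus asymptotic to $\sqrt{2\pi}|y|^{x-1/2}e^{-\pi|y|/2}$ and continuous argument $y\log|y|-y+O(1)$. Thus $|\kappa|$ decays exponentially as $\omega\to\infty$, and
$$\arg\kappa=\frac{n-1}n\,\omega\log(n-1)+O(1).$$
Since $n\ge3$, there are arbitrarily large $\omega$ for which $\kappa$ is real and negative. In (12) the exponential factors cancel, so $|c|$ decays only polynomially. We may therefore fix $\omega$ with
$$\kappa<0,\qquad \frac{|c|^2}{2|\kappa|}>2C. \tag{17}$$
Then fix $\delta\in(0,1/2]$ with $\delta|c|\le|\kappa|$, and set $\mu=1-\delta g/\kappa$. This weight lies in $[0,2]$.

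By (16), for every $\lambda'\in V$,
$$G(\lambda')\int_VK(\lambda-\lambda')\mu(\lambda)\,d\lambda=ZG(\lambda')(1-\delta g(\lambda'))\le ZG_0(1+2C\delta^2).$$
Let $U=\{\lambda\in\Omega_L:\lambda_2-\lambda_1\ge\sqrt L\}$. If $\lambda\in U$ and $\lambda'_2\ge\lambda'_1$, then $|\tilde\lambda-\lambda'|\ge\sqrt L$. Lemma 5.2(a) and the decay of $K$ now give, uniformly in $\mathbf b\in\mathcal Z\cup\tilde{\mathcal Z}$,
$$\int_U\mu(\lambda)\big[I(\mathbf b,e^\lambda)+I(\mathbf b,e^{\tilde\lambda})\big]\,d\lambda\le ZG_0(1+2C\delta^2)+o(1). \tag{18}$$

On the other hand, (16) gives $\mu G/G_0\ge(1+\delta g/|\kappa|)(1+\delta g)$. The sets $U/L$ converge in measure to half of $\Omega_1$. By the Riemann–Lebesgue lemma, the means of $g$ and $g^2$ on $U$ tend to $0$ and $|c|^2/2$. Lemma 5.2(b) therefore gives
$$2\int_U\mu(\lambda)I^*(e^\lambda)\,d\lambda\ge G_0\operatorname{vol}\Omega_L\Big(1+\frac{\delta^2|c|^2}{2|\kappa|}-o(1)\Big). \tag{19}$$

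Multiply (4) by $I^*$, add its instances at $e^\lambda$ and $e^{\tilde\lambda}$, and integrate against $\mu$ over $U$. Since $I^*(e^{\tilde\lambda})=I^*(e^\lambda)$, the minimum efficiency of every design is at most $1+\eta$ times the ratio of the right sides of (18) and (19). Hence
$$\liminf_{R\to\infty}\frac{\rho_n(R)}{\mathcal L}\ge\frac{1+\delta^2|c|^2/(2|\kappa|)}{1+2C\delta^2},$$
which exceeds 1 by (17). $\square$

## 7. DISCUSSION

The extremal spectra depend on $R$, and their number of bins must grow. Indeed, the Cauchy–Schwarz inequality shows that every $M(\xi,\Lambda)$ is at most $N$ times the information matrix of a uniform scan through single bins. That scan therefore has loss at most $N$.

Our examples contain two nearly identical spectra, so that one direction dominates the total error. If only one rate is wanted, as in [1, §5], a logarithmic loss already occurs for a simple fixed pair. Take the continuous spectra $1$ and $3x^2$ on $[0,1]$, and estimate $\Lambda_1$. Every response has $a_2\ge a_1^3$. With $d=\log(\Lambda_2/\Lambda_1)$,
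$$\frac{a_1^2}{\mathbf a\cdot\Lambda}\le\frac{\operatorname{sech}(d/2+\log a_1)}{2\sqrt{\Lambda_1\Lambda_2}}.$$
The variance of an unbiased estimate is at least $1/M_{11}$. As $d\to\infty$, the filters passing $[0,e^{-d/2}]$ and $[0,1]$, with optimal times, attain variance $(2+o(1))\sqrt{\Lambda_1\Lambda_2}$. Integrating over $\sqrt L\le d\le L$ shows that every fixed design loses at least $(1-o(1))L/(2\pi)$ somewhere.

Two questions remain. We have not found the leading constant of $\rho_n(R)$ for $n\ge3$. We also have not determined how many photons are needed before a data-dependent estimator realizes the logarithmic guarantee.

## 8. CONCLUSION

In the worst case over spectra, the guarantee of the equal-rates design can be improved by less than a factor $n/(n-1)$ if the estimator is fixed, linear and unbiased. For a fixed number of species, using many filters and letting the estimator depend on the data reduces the large-count loss from order $R$ to order $(\log R)^{n-1}$. No choice of filters made in advance guarantees a smaller order.
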